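# Approximation schemes for the ordered Weber problem in arbitrary dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ordered Weber problem with arbitrary nonnegative rank weights is non-convex, and the known enumeration methods are polynomial only in fixed dimension. We study which norms allow an approximate discretization when the dimension is part of the input.

For a family of norms that does not contain the spaces $\ell_1^n$ uniformly, we construct in polynomial time a set of candidate locations that contains a $(1+\varepsilon)$-optimal solution for all weights at once. Here $\varepsilon>0$ is fixed and the norm is given by an oracle. If the family only avoids the spaces $\ell_\infty^n$, the construction is quasi-polynomial. It remains polynomial if these norms are also absolute, whereas some arbitrarily small perturbations of $\ell_1$ require superpolynomially many candidates. For all remaining families, every factor below 2 requires exponentially many candidates. In particular, the problem has a polynomial time approximation scheme for each $\ell_p$-norm with $1\le p<\infty$, while for $p=\infty$ the factor 2 is best possible unless P = NP.

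**Key words:** Location theory, ordered median, finite dominating sets, approximation schemes, type and cotype

## 1 Introduction

The ordered Weber problem contains the median, center and centdian problems, as well as robust models that disregard the nearest or the farthest clients. The book of Nickel and Puerto [16] gives an account of its theory.

Let $\gamma$ be a norm on $\mathbb R^d$ and let $A=\{a_1,\dots,a_M\}$, $M\ge2$, be a set of demand points. Let $W=(w_i)$ and $\Lambda=(\lambda_i)$ be nonnegative weights. Write $\gamma(x-A)_{(i)}$ for the $i$-th smallest of the numbers $w_j\gamma(x-a_j)$. The problem is

$$\min_{x\in\mathbb R^d}F(x)=\sum_{i=1}^M\lambda_i\,\gamma(x-A)_{(i)}. \tag{1}$$

We make no monotonicity assumption on $\Lambda$, so $F$ need not be convex.

Rodríguez-Chía, Nickel, Puerto and Fernández [18] treat the planar problem in two steps. A general gauge is approximated by polyhedral ones. For a polyhedral gauge, bisectors and fundamental directions then give a finite dominating set. Both steps make sense in $\mathbb R^d$, but their cost grows exponentially with $d$. Exact optimality is also too much to ask for, since the Euclidean problem with a single nonzero $\lambda_i$ is strongly NP-hard when $d$ varies [20]. We therefore ask for which norms the approach survives in approximate form.

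**Definition 1.1.** *A point $c$ $\alpha$-dominates $x$ if $\gamma(c-a_i)\le\alpha\,\gamma(x-a_i)$ for all $i$. A set is $\alpha$-dominating if every $x\in\mathbb R^d$ is $\alpha$-dominated by one of its points.*

Such a set contains an $\alpha$-approximate solution of (1) for every $W$ and $\Lambda$. The set $A$ is always 2-dominating, because $x$ is 2-dominated by its nearest demand point. The question is when a small set can do better.

For nondecreasing $\Lambda$ the problem is convex. Blanco, Puerto and El Haj Ben Ali [4] solve this case for $\ell_p$-norms in any dimension and give a hierarchy of relaxations for general $\Lambda$. The enumeration algorithm of Černý et al. [5] for related non-convex objectives is polynomial in fixed dimension. The approximation schemes of Abbasi et al. [1] require the objective to be a norm of the distance vector.

The closest earlier result is due to Shenmaier [21]. He constructs $(1+\varepsilon)$-dominating sets of polynomial size for the Euclidean norm in any dimension; see also the core-sets of [3]. In Euclidean space one can search within the convex hull of $A$. For other norms this fails.

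*Example 1.1.* Take the rectilinear norm on $\mathbb R^M$ and $a_i=e_i$. All distances from the origin equal 1. For $x$ in the affine hull of $A$ we have $\|x-e_i\|_1\ge2-2x_i$, so some distance is at least $2-2/M$. Thus the whole affine hull is hardly better than $A$ itself.

Let $\mathcal G$ be a family of norms on spaces of varying dimension. We say that $\mathcal G$ *contains* $\ell_p$ if, for every $n$ and every $\eta>0$, there are $\gamma\in\mathcal G$ and a linear map $T$ such that

$$\|v\|_p\le\gamma(Tv)\le(1+\eta)\|v\|_p\qquad\text{for all }v\in\mathbb R^n.$$

A norm is *absolute* if it does not depend on the signs of the coordinates.

In statements about running time, $\gamma$ is given by an oracle that evaluates it to any prescribed precision. The input also includes rational numbers $0<\beta_1\le\beta_2$ with $\beta_1\|v\|_2\le\gamma(v)\le\beta_2\|v\|_2$.

**Theorem 1.1.** *Fix a family $\mathcal G$ and $\varepsilon>0$. The constant $c$ below depends only on $\mathcal G$ and $\varepsilon$.*

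1. *If $\mathcal G$ does not contain $\ell_1$, then for every $\gamma\in\mathcal G$ and every $A$ a $(1+\varepsilon)$-dominating set of size at most $M^c$ can be computed in polynomial time.*
2. *If $\mathcal G$ does not contain $\ell_\infty$, such a set of size at most $\exp(c\log^c(2Md))$ can be computed in quasi-polynomial time. If in addition the norms of $\mathcal G$ are absolute, size $M^c$ and polynomial time suffice.*
3. *Let $\mathcal G$ contain $\ell_1$ and let $0<\eta\le1$. For infinitely many $M$ there is an instance with $d=M$ in which every $(1+\eta/24)$-dominating set has size $M^{\Omega(\log M)}$. Its norm agrees, up to a factor $1+\eta$, with the restriction of a member of $\mathcal G$ to a subspace.*
4. *Let $\mathcal G$ contain $\ell_\infty$ and let $1\le\alpha<2$. For every even $M$ there is an instance with $\gamma\in\mathcal G$ in which every $\alpha$-dominating set has size at least $2^{M/2}$.*

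Parts 1 and 3 characterize the families for which polynomial size persists on subspaces and under small changes of the norm. Parts 2 and 4 show that for absolute norms there are only two possibilities. Either every factor $1+\varepsilon$ is attained with $M^{O(1)}$ candidates, or every factor below 2 needs exponentially many.

**Corollary 1.1.** *For every fixed $1\le p<\infty$, Problem (1) with the $\ell_p$-norm has a polynomial time approximation scheme, where $d$, $A$, $W$ and $\Lambda$ are all part of the input. For $p=\infty$, approximation within any constant factor below 2 is NP-hard.*

The upper bounds are the main contribution. They use no strict convexity, and part 1 even covers families that are not uniformly equivalent to uniformly convex ones [11].

The construction starts from the ordinary Weber problems of small tuples of demand points. We show that their dual solutions form one list of linear functions that can replace the distances for all objectives simultaneously. We combine this with two known tools, both related to Maurey's sampling method [17]:

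- a Helly theorem without dimension, of the kind studied in [2, 10];
- the compression argument of Moran and Yehudayoff [15], adapted to real values in [9].

For absolute norms we also use a continuous analogue of a lemma of Li, Ma and Wang [12] on strings.

Section 2 develops the geometric construction. Section 3 applies it to Problem (1) and proves the lower bounds. Section 4 treats several new facilities, and Section 5 deals with asymmetric gauges and polyhedral approximation. Throughout, $1/\varepsilon$ and $1/\delta$ are positive integers.

## 2 Geometrical properties

Let $B$ be the unit ball of $\gamma$ and $B^o$ its polar set, which is the unit ball of the dual norm $\gamma^o$. Let $\xi_1,\xi_2,\dots$ be independent uniform random signs. For vectors $v_1,\dots,v_m$ put

$$R(v)=\Big(\mathbb E\,\gamma\Big(\sum_j\xi_jv_j\Big)^2\Big)^{1/2}.$$

The norm has *type* $p\in(1,2]$ with constant $C$ if always $R(v)\le C(\sum_j\gamma(v_j)^p)^{1/p}$. It has *cotype* $q\in[2,\infty)$ with constant $C$ if always $(\sum_j\gamma(v_j)^q)^{1/q}\le C\,R(v)$.

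We quote three classical facts, due to Giesy, Maurey and Pisier; see [7, 13, 14].

**Proposition 2.1.**

1. *A family does not contain $\ell_1$ if and only if its members have a common type $p>1$ with a common constant. In that case the family of dual norms does not contain $\ell_1$ either.*
2. *A family does not contain $\ell_\infty$ if and only if its members have a common cotype $q<\infty$ with a common constant.*
3. *If a norm on $\mathbb R^d$ has cotype $q$ with constant $C$, its dual has type $q/(q-1)$ with constant at most $c_0C\log(2d)$, where $c_0$ is a universal constant.*

Our construction depends on the norm only through the following two numbers.

**Definition 2.1.** *Let $K\subseteq B$ be nonempty, compact and convex. A positive integer $h$ is a dual $\delta$-sampling number of $K$ if*

$$\mathbb E\max_{x\in K}\Big|\Big\langle\frac1h\sum_{j=1}^h\xi_jg_j,\,x\Big\rangle\Big|\le\delta\qquad\text{for all }g_1,\dots,g_h\in B^o. \tag{2}$$

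*A positive integer $k$ is a primal $\delta$-sampling number of $K$ if*

$$\mathbb E\,\gamma\Big(\frac1k\sum_{j=1}^k\xi_jx_j\Big)\le\delta\qquad\text{for all }x_1,\dots,x_k\in K. \tag{3}$$

We use two standard inequalities [19, Lemmas 26.2 and 26.9].

- *Symmetrization.* For independent copies $Z_1,\dots,Z_h$ of a random variable $Z$ and a class of functions $\psi$,
$$\mathbb E\sup_\psi\Big(\mathbb E\psi(Z)-\frac1h\sum_j\psi(Z_j)\Big)\le2\,\mathbb E\sup_\psi\frac1h\sum_j\xi_j\psi(Z_j).$$
- *Contraction.* For a bounded set $U\subset\mathbb R^h$ and 1-Lipschitz functions $\psi_j:\mathbb R\to\mathbb R$,
$$\mathbb E\sup_{u\in U}\sum_j\xi_j\psi_j(u_j)\le\mathbb E\sup_{u\in U}\sum_j\xi_ju_j.$$

For the rest of this section, $h$ is a dual $\delta$-sampling number of $K$. The functions $f_1,\dots,f_M:\mathbb R^d\to\mathbb R$ are convex and 1-Lipschitz with respect to $\gamma$, so their subgradients lie in $B^o$. To each tuple $S=(i_1,\dots,i_h)\in\{1,\dots,M\}^h$ we associate the Weber problem

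$$V(S)=\min_{x\in K}\frac1h\sum_{j=1}^hf_{i_j}(x)$$

and a minimizer $x_S$. The first lemma is the Helly-type statement. It says that these small problems decide, up to $3\delta$, which vectors of values can be attained.

**Lemma 2.1.** *Suppose that the numbers $\rho_1,\dots,\rho_M$ satisfy*

$$\frac1h\sum_{j=1}^h\rho_{i_j}\ge V(S)-\delta\qquad\text{for all }S. \tag{4}$$

*Then some $c\in K$ satisfies $f_i(c)\le\rho_i+3\delta$ for all $i$.*

*Proof:* Let $c$ minimize $\max_i(f_i-\rho_i)$ over $K$, with value $\Delta$. By the optimality conditions, there are subgradients $g_i\in\partial f_i(c)$ and a probability vector $\pi$, supported on the indices with $f_i(c)-\rho_i=\Delta$, such that $\bar g=\sum_i\pi_ig_i$ satisfies $\langle\bar g,x-c\rangle\ge0$ on $K$.

Draw the entries of $S$ independently from $\pi$ and put $g_S=\frac1h\sum_jg_{i_j}$. By (4),

$$\delta\ge\frac1h\sum_j\big(f_{i_j}(x_S)-\rho_{i_j}\big)\ge\Delta+\langle g_S,x_S-c\rangle\ge\Delta+\langle g_S-\bar g,x_S-c\rangle.$$

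We have $\mathbb E\langle g_S-\bar g,c\rangle=0$. Symmetrization and (2) give $\mathbb E\langle g_S-\bar g,x_S\rangle\ge-2\delta$. Hence $\Delta\le3\delta$. □

A *certificate* for $S$ is a list of affine functions $\ell_{S,1},\dots,\ell_{S,h}$ with slopes in $B^o$ such that, on $K$,

$$\ell_{S,j}\le f_{i_j}\quad\text{for all }j,\qquad\frac1h\sum_j\ell_{S,j}\ge V(S)-\delta. \tag{5}$$

Certificates exist. The optimality conditions at $x_S$ give subgradients $g_j\in\partial f_{i_j}(x_S)$ with $\langle\sum_jg_j,x-x_S\rangle\ge0$ on $K$, and the corresponding tangent functions satisfy (5).

Fix one certificate for each $S$ and define the polyhedral functions

$$\varphi_i=\max\{\ell_{S,j}:\ \text{the $j$-th entry of $S$ is }i\}.$$

The function $\varphi_i$ may lie far below $f_i$. Nevertheless, every vector of values attained by the $\varphi_i$ is almost attained by the $f_i$, possibly at a different point.

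**Proposition 2.2.** *We have $\varphi_i\le f_i$ on $K$. For every $y\in K$ there is $c\in K$ with $f_i(c)\le\varphi_i(y)+3\delta$ for all $i$.*

*Proof:* The first claim is the first part of (5). By the second part, the numbers $\rho_i=\varphi_i(y)$ satisfy (4). □

It remains to discretize the linear functions that occur in the $\varphi_i$.

**ALGORITHM 2.1.**

**Step 1** Compute a certificate for every $S$. Let $G$ be the set of all slopes, so that $|G|\le hM^h$.

**Step 2** For all $g_1,\dots,g_h\in G$ and all $t_1,\dots,t_h\in\delta\mathbb Z\cap[-1,1]$, compute a point $y\in K$ that minimizes $\frac1h\sum_j|\langle g_j,y\rangle-t_j|$ up to an error $\delta$. Let $Y$ be the set of these points.

**Step 3** For every average $\bar y$ of $k$ points of $Y$, repetitions allowed, compute a point $c\in K$ that minimizes $\max_i(f_i(c)-\varphi_i(\bar y))$ up to an error $\delta$.

**Step 4** Output the points found in Step 3.

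**Lemma 2.2.** *Suppose that $k$ is a primal $\delta$-sampling number of $K$, or that $k\ge\delta^{-2}\ln(2hM^h)$. Then for every $x\in K$ some average $\bar y$ in Step 3 satisfies $|\langle g,\bar y-x\rangle|\le6\delta$ for all $g\in G$.*

*Proof:* Let $\pi$ be a probability distribution on $G$ and draw $g_1,\dots,g_h$ independently from $\pi$. Choose $t_j$ within $\delta/2$ of $\langle g_j,x\rangle$. The point $x$ has value at most $\delta/2$ in the corresponding program of Step 2. Hence the point $y\in Y$ computed for this program satisfies

$$\frac1h\sum_j|\langle g_j,y-x\rangle|\le2\delta.$$

Symmetrization, contraction with $\psi_j(u)=|u-\langle g_j,x\rangle|$, and (2) give

$$\mathbb E\sup_{y'\in K}\Big(\sum_{g\in G}\pi_g|\langle g,y'-x\rangle|-\frac1h\sum_j|\langle g_j,y'-x\rangle|\Big)\le2\delta.$$

So for every $\pi$ there is $y\in Y$ with $\sum_g\pi_g|\langle g,y-x\rangle|\le4\delta$. By the minimax theorem for matrix games, there is a distribution $\nu$ on $Y$ with

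$$\sum_{y\in Y}\nu_y|\langle g,y-x\rangle|\le4\delta\qquad\text{for all }g\in G.$$

Its mean $z$ satisfies $|\langle g,z-x\rangle|\le4\delta$ for all $g\in G$.

Let $\bar y$ be the average of $k$ independent samples from $\nu$. Under the first hypothesis, symmetrization and (3) give $\mathbb E\gamma(\bar y-z)\le2\delta$. Under the second, Hoeffding's inequality shows that the probability of $|\langle g,\bar y-z\rangle|>2\delta$ for some $g\in G$ is at most $2|G|e^{-2k\delta^2}<1$. In both cases some outcome has $|\langle g,\bar y-z\rangle|\le2\delta$ for all $g\in G$. □

**Theorem 2.1.** *With $k$ as in Lemma 2.2, Algorithm 2.1 outputs at most*

$$Q=(3hM^h/\delta)^{hk}$$

*points and solves at most $3Q$ convex subproblems. For every $x\in K$, one of the output points $c$ satisfies $f_i(c)\le f_i(x)+10\delta$ for all $i$.*

*Proof:* The counts follow from $|Y|\le(3|G|/\delta)^h$. Given $x$, take $\bar y$ from Lemma 2.2. All slopes of $\varphi_i$ lie in $G$, so

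$$\varphi_i(\bar y)\le\varphi_i(x)+6\delta\le f_i(x)+6\delta.$$

By Proposition 2.2, the point $c$ computed for $\bar y$ satisfies $f_i(c)\le\varphi_i(\bar y)+4\delta$. □

## 3 Single facility model

### 3.1 General norms

Theorem 2.1 gives additive errors. To turn them into relative errors we must know the scale of the solution. Call $(a,r)$ a *scale* if $a\in A$ and $r=2^{-m}\gamma(a-a_i)>0$ for some $i$ and some integer $m$ with $0\le m<\log_2(2/\varepsilon)$. There are at most $M^2\log_2(4/\varepsilon)$ scales.

**Lemma 3.1.** *Let $a$ be a demand point nearest to $x$. Either $a$ $(1+\varepsilon)$-dominates $x$, or there is a scale $(a,r)$ with $r/2\le\gamma(x-a)\le r$.*

*Proof:* Suppose that $s=\gamma(a-a_i)>(1+\varepsilon)\gamma(x-a_i)$ for some $i$. Then $\gamma(x-a)\le\gamma(x-a_i)<s$. Also $\gamma(x-a)\ge s-\gamma(x-a_i)>\varepsilon s/2$. Choose $m$ with $2^{-m-1}s<\gamma(x-a)\le2^{-m}s$. □

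**Theorem 3.1.** *Let $\gamma$ be any norm and let $\delta=\varepsilon/20$. Let $h$, $k$ and $Q$ be as in Theorem 2.1 for $K=B$. Then there is a $(1+\varepsilon)$-dominating set of size at most $M+M^2\log_2(4/\varepsilon)\,Q$. It can be computed in time polynomial in this bound and the input length.*

*Proof:* For every scale $(a,r)$, run Algorithm 2.1 with

$$f_i(y)=\gamma(y-b_i),\qquad b_i=(a_i-a)/r. \tag{6}$$

Collect the points $a+rc$ for all outputs $c$, together with $A$.

If $x$ is not dominated by its nearest demand point $a$, take the scale from Lemma 3.1. Then $(x-a)/r\in B$, and some output $c$ satisfies, for all $i$,

$$\gamma(a+rc-a_i)\le\gamma(x-a_i)+10\delta r\le\gamma(x-a_i)+\varepsilon\gamma(x-a)\le(1+\varepsilon)\gamma(x-a_i).$$

For the running time we use the ellipsoid method [8, Theorem 4.3.13]. It minimizes an oracle-given convex function, to any prescribed precision and in polynomial time, over a convex body with a weak membership oracle and known inner and outer balls. This solves Steps 2 and 3. It also evaluates $\gamma^o$, and so provides a weak membership oracle for $B^o$.

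In Step 1 we take $\ell_{S,j}(y)=\langle g_j,y-b_{i_j}\rangle$, where $(g_1,\dots,g_h)\in(B^o)^h$ maximizes, up to $\delta$, the concave function

$$\min_{y\in K}\frac1h\sum_j\langle g_j,y-b_{i_j}\rangle. \tag{7}$$

The maximum of (7) equals $V(S)$ by the minimax theorem, so (5) holds.

All three steps tolerate an error $\delta$, so slightly infeasible points can be scaled back into the feasible set. The radii $r$ can be replaced by rational upper bounds at most twice as large if $\delta$ is halved. □

Suppose now that $\mathcal G$ does not contain $\ell_1$. By Proposition 2.1, its members and their duals have a common type $p>1$ with a common constant $C$. The left sides of (2) and (3) are then at most $Ch^{1/p-1}$ and $Ck^{1/p-1}$. So $h$ and $k$ can be chosen depending only on $\mathcal G$ and $\varepsilon$. This proves part 1 of Theorem 1.1.

If $\mathcal G$ does not contain $\ell_\infty$, parts 2 and 3 of Proposition 2.1 allow

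$$h=\big\lceil(c_0C\log(2d)/\delta)^q\big\rceil,\qquad k=\big\lceil\delta^{-2}\ln(2hM^h)\big\rceil.$$

For fixed $\mathcal G$ and $\varepsilon$ this gives $\log Q=O(\log^{3q}(2d)\log^2M)$, which proves the first claim of part 2.

### 3.2 Absolute norms

The sampling numbers of the rectilinear unit ball grow with $d$, so Theorem 3.1 does not give a polynomial bound for it. We overcome this by replacing the ball with coordinate boxes spanned by a few demand points.

In this subsection $\gamma$ is absolute and has cotype $q$ with constant $C$. Absolute values, maxima and inequalities between vectors are taken coordinatewise. An absolute norm is monotone, meaning that $|u|\le|v|$ implies $\gamma(u)\le\gamma(v)$. Cotype and Hölder's inequality therefore give

$$\sum_{j=1}^m\gamma(u_j)\le Cm^{1-1/q}\,\gamma\Big(\sum_{j=1}^m|u_j|\Big). \tag{8}$$

For a set $I$ of coordinates, $z_I$ denotes the vector that agrees with $z$ on $I$ and vanishes elsewhere.

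**Lemma 3.2.** *Let $K=\{y:|y|\le z\}$, where $z\ge0$ and $\gamma(z)\le1$. Then $K$ has the dual and primal $\delta$-sampling numbers*

$$h=\lceil(C/\delta^2)^q\rceil,\qquad k=8\delta^{-2}\lceil(4C/\delta)^q\rceil.$$

*Proof:* Let $g_1,\dots,g_h\in B^o$. In each coordinate $t$,

$$\mathbb E\Big|\sum_j\xi_jg_{jt}\Big|\le\Big(\sum_jg_{jt}^2\Big)^{1/2}\le\Big(\max_j|g_{jt}|\Big)^{1/2}\Big(\sum_j|g_{jt}|\Big)^{1/2}.$$

By the Cauchy–Schwarz inequality, the left side of (2) is at most

$$\frac1h\Big\langle z,\max_j|g_j|\Big\rangle^{1/2}\Big\langle z,\sum_j|g_j|\Big\rangle^{1/2}.$$

Since $|g_j|\in B^o$, the second scalar product is at most $h$. Partition the coordinates into sets $I_1,\dots,I_h$ such that $|g_j|$ attains the maximum on $I_j$. By (8), the first scalar product is at most $\sum_j\gamma(z_{I_j})\le Ch^{1-1/q}$. The whole expression is thus at most $(Ch^{-1/q})^{1/2}\le\delta$.

For (3), put $m=\lceil(4C/\delta)^q\rceil$ and $v=\frac1k\sum_j\xi_jx_j$. Let $E$ be the random set of coordinates $t$ with $|v_t|>\delta z_t/2$. Since $|v|\le z$,

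$$\gamma(v)\le\delta/2+\gamma(z_E).$$

By Chebyshev's inequality, each coordinate lies in $E$ with probability at most $4/(k\delta^2)=1/(2m)$.

Take independent copies $E_1,\dots,E_m$ of $E$ and put $D_l=E_l\setminus\bigcup_{j<l}E_j$. Given $E_l$, each of its coordinates lies in $D_l$ with probability at least $1/2$. Jensen's inequality and monotonicity give $\mathbb E\gamma(z_{D_l})\ge\frac12\mathbb E\gamma(z_E)$. The sets $D_l$ are disjoint, so (8) yields

$$\frac m2\,\mathbb E\gamma(z_E)\le Cm^{1-1/q}.$$

Hence $\mathbb E\gamma(z_E)\le\delta/2$. □

**Lemma 3.3.** *Put $m_0=\lceil(C/\varepsilon)^q\rceil$. Let $a$ be a demand point nearest to $x$ and let $r_0=\gamma(x-a)$. There is a set $A_0\subseteq A$, consisting of $a$ and at most $m_0$ further points, such that $z=\max_{a'\in A_0}|a'-a|$ has the following properties:*

1. *$\gamma(z)\le2m_0r_0/\varepsilon$.*
2. *Some $x'$ with $|x'-a|\le z$ $(1+\varepsilon)$-dominates $x$.*

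*Proof:* We may assume $r_0>0$. Call $a_i$ *near* if $\gamma(x-a_i)\le r_0/\varepsilon$. For $U\subseteq A$, let $P(U)$ be the coordinatewise projection of $x$ onto the smallest axis-parallel box containing $U$.

Start with $U=\{a\}$. As long as some near point $a_i$ satisfies

$$\gamma\big(P(U\cup\{a_i\})-P(U)\big)>\varepsilon r_0,$$

add it to $U$. Each coordinate of $P(U)$ moves monotonically from that of $a$ towards that of $x$. So the absolute values of the increments add up to at most $|x-a|$. After $m\ge1$ additions, (8) gives $m\varepsilon r_0<Cm^{1-1/q}r_0$, and hence $m\le m_0$.

Let $A_0$ be the final set and put $x'=P(A_0)$, so that $|x'-a|\le z$. Every near point is within $2r_0/\varepsilon$ of $a$, which proves the first property.

If $a_i$ is near, put $x''=P(A_0\cup\{a_i\})$. This is a projection onto a box containing $a_i$, so $|x''-a_i|\le|x-a_i|$. By the stopping rule,

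$$\gamma(x'-a_i)\le\gamma(x''-a_i)+\varepsilon r_0\le(1+\varepsilon)\gamma(x-a_i).$$

If $a_i$ is not near, we use $|x'-x|\le|a-x|$ to obtain

$$\gamma(x'-a_i)\le\gamma(x-a_i)+r_0\le(1+\varepsilon)\gamma(x-a_i).\qquad\square$$

**Theorem 3.2.** *For absolute norms of cotype $q$ with constant $C$, a $(1+2\varepsilon)$-dominating set of size at most $M^{c(q,C,\varepsilon)}$ can be computed in polynomial time, when $q$, $C$ and $\varepsilon$ are fixed.*

*Proof:* Enumerate the at most $M^{m_0+1}$ choices of $a$ and $A_0$. If $z=0$, keep the point $a$. Otherwise put $r=\gamma(z)$ and run Algorithm 2.1 with the functions (6) and

$$K=\{y:|y|\le z/r\},\qquad\delta=\varepsilon^2/(20m_0).$$

Keep the points $a+rc$. By Lemma 3.2, $h$ and $k$ depend only on $q$, $C$ and $\varepsilon$.

For the choice supplied by Lemma 3.3, some output $c$ satisfies

$$\gamma(a+rc-a_i)\le\gamma(x'-a_i)+10\delta r\le(1+\varepsilon)\gamma(x-a_i)+\varepsilon r_0\le(1+2\varepsilon)\gamma(x-a_i)$$

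for all $i$. The subproblems are solved as in Theorem 3.1, with the coordinates where $z$ vanishes fixed at zero. □

This completes part 2 of Theorem 1.1. For $p<\infty$, the $\ell_p$-norms are absolute and have cotype $\max(2,p)$ with a constant independent of $d$ [14]. Evaluating $F$ on the dominating set proves the first half of Corollary 1.1.

### 3.3 Lower bounds

We first show that absoluteness cannot be dropped from Theorem 3.2, even for polyhedral norms arbitrarily close to the rectilinear one.

**Proposition 3.1.** *Let $0<\eta\le1$, $m\ge1$ and $M=d=2^{m+1}$. There are $M$ demand points and a polyhedral norm with $\|v\|_1\le\gamma(v)\le(1+\eta)\|v\|_1$ for which every $(1+\eta/8)$-dominating set has at least $2^{\lfloor m^2/4\rfloor}$ points.*

*Proof:* Let $n=2^m$ and index the coordinates of $\mathbb R^n$ by $\mathbb F_2^m$. Let $H$ be the Hadamard matrix with entries $(-1)^{i\cdot j}$. On $\mathbb R^n\times\mathbb R^n$ define

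$$\gamma(u,v)=\max\{\|u\|_1+\|v\|_1,\ \|(1+\eta)u+Hv\|_\infty\}.$$

This norm satisfies the stated bounds. The demand points are $\pm(e_i,0)$.

For each linear subspace $L\subseteq\mathbb F_2^m$ put $v_L=\frac{\eta}{2|L|}\mathbf 1_L$ and $x_L=(0,v_L)$. Then $\|v_L\|_1=\eta/2$ and $Hv_L=\frac\eta2\mathbf 1_{L^\perp}$. Consequently

$$\gamma\big(x_L\pm(e_i,0)\big)=1+\eta\pm\frac\eta2\mathbf 1_{L^\perp}(i).$$

Suppose that one point $c$ $\alpha$-dominates both $x_L$ and $x_{L'}$, where $L\ne L'$. After exchanging $L$ and $L'$ if necessary, there is $i\in L^\perp\setminus L'^\perp$. Then

$$2(1+\eta)=\gamma(2e_i,0)\le\gamma\big(c-(e_i,0)\big)+\gamma\big(c+(e_i,0)\big)\le\alpha\,(2+3\eta/2),$$

so $\alpha\ge1+\eta/7$. Hence each subspace needs its own candidate. The graphs of the linear maps from $\mathbb F_2^{\lfloor m/2\rfloor}$ to $\mathbb F_2^{\lceil m/2\rceil}$ are $2^{\lfloor m^2/4\rfloor}$ different subspaces. □

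Apply the proposition with $\eta/3$ in place of $\eta$, and take a copy of $\ell_1^d$ in $\mathcal G$ with distortion $1+\eta/3$. Since $(1+\eta/3)^2\le1+\eta$, this gives part 3 of Theorem 1.1.

The remaining examples are elementary. Graph embeddings into $\ell_\infty$ like the one below are used in [6].

**Proposition 3.2.** *Part 4 of Theorem 1.1 holds. Moreover, for the $\ell_\infty$-norm it is NP-hard to approximate (1) within any constant factor below 2.*

*Proof:* Let $n=M/2$. Choose $\eta>0$ with $\alpha(1+\eta)<2$, and a corresponding embedding $T$ of $\ell_\infty^n$. Take the demand points $\pm2Te_i$. For $s\in\{-1,1\}^n$, the point $Ts$ is within $1+\eta$ of $2s_iTe_i$ for every $i$. A point that $\alpha$-dominates two of the points $Ts$ is therefore at distance less than 2 from both $2Te_i$ and $-2Te_i$, for some $i$. This contradicts $\gamma(4Te_i)\ge4$. So $2^n$ candidates are needed.

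For the second claim, take a graph and orient its edges. Give each vertex $v$ a demand point $a_v$ with one coordinate per edge. The coordinate is $2$ if $v$ is the head of the edge, $-2$ if $v$ is its tail, and $0$ otherwise. Let all $w_i=1$, let $\lambda_m=1$, and let the other rank weights vanish.

If $I$ is an independent set of size $m$, then $F(\frac12\sum_{v\in I}a_v)\le1$. If there is no such set, any $m$ demand points include two at distance 4, and $F\ge2$ everywhere. □

This finishes the proofs of Theorem 1.1 and Corollary 1.1.

## 4 Extension to the multifacility case

If the new facilities do not interact, each can be replaced by a point that dominates it. In particular, our dominating sets reduce continuous ordered location-allocation problems to discrete ones, for any number of facilities.

The two multifacility models of [18] also charge the distances between new facilities. We therefore call a set of $N$-tuples *$\alpha$-dominating* if, for every $(x_1,\dots,x_N)$, it contains a tuple in which none of the distances $\gamma(x_s-a_i)$ and $\gamma(x_s-x_t)$ has grown by more than the factor $\alpha$. Such a set contains an $\alpha$-approximate solution of both models, for arbitrary nonnegative weights.

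**Theorem 4.1.** *Fix $N$, $\varepsilon$ and $\mathcal G$. A $(1+2\varepsilon)$-dominating set of $N$-tuples can be computed in polynomial time if $\mathcal G$ does not contain $\ell_1$, and in quasi-polynomial time if $\mathcal G$ does not contain $\ell_\infty$.*

*Proof:* Fix $(x_1,\dots,x_N)$. Form the complete graph on the facilities and one root vertex, whose distance from $x_s$ is $\min_i\gamma(x_s-a_i)$. In a minimum spanning tree, each facility has a parent, which we take to be another facility or a nearest demand point. There are at most $(M+N)^N$ choices of parents. For each tree edge $e$, let $v_e$ be the vector from parent to child.

Each difference $x_s-a_i$ or $x_s-x_t$ has the form

$$b+\sum_{e\in P}\pm v_e. \tag{9}$$

Here $P$ is the tree path from $s$ to the root or to $t$, and $b$ is a difference of demand points determined by the parents. Let $\tau$ be the norm of (9). Minimality of the tree gives $\gamma(v_e)\le\tau$ for $e\in P$. Hence $\gamma(b)\le(N+1)\tau$.

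We first reduce the number of possible edge lengths. Put $\theta=N(N+1)/\varepsilon$, and call two positive numbers *linked* if their ratio lies in $[1/\theta,\theta]$. Keep $v_e$ if a chain of linked edge lengths joins $\gamma(v_e)$ to some positive distance $\gamma(a_i-a_j)$. Replace all other $v_e$ by zero.

After this change, the norm of (9) is at most $(1+\varepsilon)\tau$. This is clear if all removed edges of $P$ have length at most $\varepsilon\tau/N$. Otherwise some removed $e\in P$ has $\theta\gamma(v_e)>(N+1)\tau$. The number $\gamma(b)$ and the lengths of the kept edges of $P$ are not linked to $\gamma(v_e)$, so each is smaller than $\gamma(v_e)/\theta\le\tau/\theta$. Their sum is then at most $\tau$.

The length of a kept edge is within a factor $\theta^N$ of a distance between demand points. We can thus guess $r_e\in[\gamma(v_e),2\gamma(v_e)]$ among $O(M^2N\log\theta)$ values. Put $r_e=0$ for the removed edges.

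For every choice of parents and radii, apply Theorem 2.1 with the norm $\max_e\gamma(y_e)$, the set $K=B^N$, the accuracy $\delta=\varepsilon/(20N)$, and the functions

$$\gamma\Big(b+\sum_{e\in P}\pm r_ey_e\Big)\Big/\sum_{e\in P}r_e.$$

These are convex and 1-Lipschitz. Distances with denominator zero are constant and are omitted. Summing over the $N$ components shows that $(\delta/N)$-sampling numbers of $B$ are $\delta$-sampling numbers of $B^N$. Certificates are computed as in (7).

For the correct guess each denominator is at most $2N\tau$. The additional error in each distance is therefore at most $20N\delta\tau=\varepsilon\tau$. □

## 5 Extensions

### 5.1 Asymmetric and mixed gauges

Suppose that each demand point has its own gauge $\gamma_i$, given by an oracle and not necessarily symmetric. Domination now refers to the distances $\gamma_i(x-a_i)$.

**Proposition 5.1.** *Let $\kappa$ be a fixed positive integer, and assume that $\gamma/\kappa\le\gamma_i\le\gamma$ for all $i$ and some $\gamma\in\mathcal G$. Then part 1 and the first claim of part 2 of Theorem 1.1 remain valid, with constants depending also on $\kappa$.*

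*Proof:* Let $a$ be nearest to $x$ with respect to $\gamma$. If $s=\gamma_i(a-a_i)>(1+\varepsilon)\gamma_i(x-a_i)$, the argument of Lemma 3.1 gives $\varepsilon s/2<\gamma(x-a)<\kappa s$. So the radii $r=2^{-m}\kappa s$ with $0\le m<\log_2(2\kappa/\varepsilon)$ suffice.

The functions $\gamma_i(y-b_i)$ are convex and 1-Lipschitz with respect to $\gamma$. With $\delta=\varepsilon/(20\kappa)$, the additive error in the proof of Theorem 3.1 is at most $\varepsilon\gamma(x-a)/\kappa\le\varepsilon\gamma_i(x-a_i)$. □

### 5.2 Polyhedral approximation

In [18] the unit ball is approximated in the Hausdorff metric. For the Euclidean ball this takes exponentially many facets in $d$. Far fewer are needed if the polyhedral norm may depend on $A$ and has only to preserve optimal values.

**Proposition 5.2.** *Let $h$ be a dual $(\varepsilon/20)$-sampling number of $B$. For every $A$ there is a polyhedral norm $\gamma_P\le\gamma$ with at most*

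$$d+M^2+(h+1)M^{h+2}\log_2(4/\varepsilon)$$

*pairs of facets such that, for all $W$ and $\Lambda$, the optimal values of (1) under $\gamma$ and $\gamma_P$ differ by at most the factor $1+\varepsilon$.*

*Proof:* Put $\gamma_P(v)=\max_g|\langle g,v\rangle|$, where $g$ runs through the following elements of $B^o$:

- $d$ linearly independent vectors;
- for each pair $i,j$, a vector with $\langle g,a_i-a_j\rangle=\gamma(a_i-a_j)$;
- for each scale and each $S$, the vectors $g_1,\dots,g_h$ from (7), and also $\bar g/\gamma^o(\bar g)$ if their mean $\bar g$ is nonzero.

The two norms agree on differences of demand points, so they have the same scales. Given $x$, we find a point whose $\gamma$-distance from each $a_i$ is at most $(1+\varepsilon)\gamma_P(x-a_i)$.

Apply Lemma 3.1 to $\gamma_P$. In the first case the demand point $a$ will do. In the second, $x=a+ry$ with $\gamma_P(y)\le1$ and $r\le2\gamma_P(x-a_i)$ for all $i$. For each $S$,

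$$\langle\bar g,y\rangle\ge-\gamma^o(\bar g)=\min_{y'\in B}\langle\bar g,y'\rangle.$$

Thus the second inequality of (5) holds at $y$, although $y$ may lie outside $B$. Since $\gamma_P(y-b_{i_j})\ge\ell_{S,j}(y)$, the numbers $\rho_i=\gamma_P(y-b_i)$ satisfy (4) with $\delta=\varepsilon/20$. Lemma 2.1 gives $c$ with

$$\gamma(a+rc-a_i)\le\gamma_P(x-a_i)+3\delta r\le(1+\varepsilon)\gamma_P(x-a_i).\qquad\square$$

### 5.3 Conclusions

When the dimension varies, the size of approximate dominating sets for the ordered Weber problem is governed by the presence of the spaces $\ell_1^n$ and $\ell_\infty^n$. The positive results hold for all nonnegative weights at once. They give polynomial time approximation schemes for the rectilinear norm and for every other $\ell_p$-norm with $p<\infty$.

The exponents we obtain are large, and the algorithms are not meant for direct use. Their best dependence on $\varepsilon$ is not determined here. Proposition 3.1 bounds the size of dominating sets, not the running time needed for a single objective. We therefore leave open whether every family that avoids $\ell_\infty$ admits a polynomial time approximation scheme by some other method.
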